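# Regret Lower Bounds for Additive Max-value Entropy Search with Squared Exponential and Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-value Entropy Search (MES) is scaled to high dimensions by running it separately on each component of an additive Gaussian process. Whether this method, add-MES, has a regret bound was left open when it was introduced. We prove lower bounds that hold when both the prior and the decomposition are correct. The setting is a cube with at least two groups of variables, noisy observations and a uniformly random initial design. Each group has a squared exponential or sufficiently smooth Matérn kernel, with arbitrary hyper-parameters.

Suppose one maximum is sampled per group, either from the exact posterior or from a Gumbel fit on a grid of bounded size containing the vertices. Then the expected inference regret after $T$ queries is at least $(\log T)^{-C}$ for large $T$. On the same priors, MES with one posterior sample and no decomposition converges polynomially. For Matérn kernels and any fixed number of exact posterior samples, we also show that the expected simple regret is $T^{-o(1)}$.

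## 1 Introduction

Bayesian optimization (BO) chooses where to evaluate an expensive function by maximizing an acquisition function built from a posterior. In high dimensions, both learning the function and maximizing the acquisition function become hard. A common response is to model the objective as a sum of low dimensional components (Duvenaud et al., 2011; Kandasamy et al., 2015).

Max-value Entropy Search (Wang & Jegelka, 2017) scores a query by the information it carries about the maximum value. With one maximum sampled from the posterior, it has Bayesian cumulative regret $O(\sqrt{T\rho_T\log T})$, where $\rho_T$ is the maximum information gain (Takeno et al., 2024). Wang and Jegelka also proposed add-MES, which applies the criterion to each component separately. They report good results with one sample per component. In their appendix they anticipate a regret bound for add-MES, and explain that they could not prove one.

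We show that no polynomial rate holds for this algorithm under standard priors. The reason is that the data barely change when a constant is moved from one component to another. The variance of a component therefore stays large, and the points compared by add-MES have almost the same standard deviation. The search becomes nearly greedy, in spite of its random and unbounded thresholds.

All results assume at least two groups on a cube, noisy observations, a uniformly random initial design, and kernels that are squared exponential (SE) or Matérn with $\nu>\max\{2,d_m/2\}$ on a group of dimension $d_m$. They hold for every choice of amplitudes, length scales and positive noise level. We prove:

1. a bound, independent of the horizon, on the total variability of the component variances at the points add-MES selects;
2. a lower bound $(\log T)^{-C}$ on the expected inference regret, and $T(\log T)^{-C}$ on the expected cumulative regret, for one sample per group from the exact posterior or from a Gumbel fit on a bounded grid containing the vertices;
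3. for Matérn kernels and any fixed number of exact posterior samples, that add-MES almost surely makes only $o(\log T)$ exploratory queries, and that its expected simple regret is $T^{-o(1)}$.

To our knowledge these are the first regret lower bounds for add-MES. By the second result, decomposing the acquisition function raises the number of queries needed for expected inference regret $\varepsilon$ from polynomial in $1/\varepsilon$ to at least $\exp(\varepsilon^{-1/C})$.

## 2 Background

### 2.1 Additive Gaussian Processes

Let $\mathfrak X=\mathfrak X_1\times\dots\times\mathfrak X_M$, where $M\ge2$, $\mathfrak X_m=[0,1]^{d_m}$ and $d=\sum_m d_m$. The objective is
$$f(x)=\sum_{m=1}^M f^{(m)}(x^{(m)}),\qquad f^{(m)}\sim GP(0,k^{(m)})\ \text{independently}.$$
Each $k^{(m)}$ is SE, or Matérn with $\nu>\max\{2,d_m/2\}$, with any positive amplitude and coordinate-wise length scales. Observations have independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The initial data $D_0$ are observations at $n_{\rm init}\ge1$ independent uniform points. The algorithm knows the model. **These assumptions apply throughout.**

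Let $\mathcal F_t$ be the history after round $t$. A subscript $t$ on $\mathbb P$, $\mathbb E$, $\mathrm{Var}$ or $\mathrm{Cov}$ denotes conditioning on $\mathcal F_t$. The posterior mean and standard deviation of $f^{(m)}$ are $\mu_t^{(m)}$ and $\sigma_t^{(m)}$. We write $\psi$ and $\Psi$ for the standard normal density and distribution function. Positive constants $c,C$ may change between lines. They depend only on the model and the fixed parameters of the algorithm.

We regard $f$ and $\mu_t$ as tuples of components. The norm $\|\cdot\|_{C^2}$ is the largest supremum of a partial derivative of order at most two of a component. We use the following standard properties of the kernels (Rasmussen & Williams, 2006; Kanagawa et al., 2018):

- They are $C^4$, and their radial profiles have negative derivative away from zero.
- Their sample paths are $C^2$, and have finite second moment in a Sobolev space $W^{\alpha,2}(\mathfrak X_m)$ with $\alpha>d_m/2$.
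- The reproducing kernel Hilbert space $H_m$ embeds continuously in $C^2$. For a Matérn kernel it contains every smooth function on $\mathfrak X_m$.

### 2.2 Posterior Inequalities

Let $H=\bigoplus_m H_m$. For $q\in H$ write $q(x)=\sum_m q^{(m)}(x^{(m)})$. The Cameron–Martin space of the posterior is $H$ with the inner product
$$\langle p,q\rangle_t=\langle p,q\rangle_H+\sigma^{-2}\sum_{x_i\in D_t}p(x_i)q(x_i),$$
where the data $D_t$ include $D_0$. For a continuous linear functional $\ell$, the tuple $\varphi=\mathrm{Cov}_t(\ell(f),f)\in H$ satisfies
$$\langle\varphi,q\rangle_t=\ell(q),\qquad \|\varphi\|_t^2=\mathrm{Var}_t\,\ell(f),\qquad\text{and so}\qquad \ell(q)^2\le\|q\|_t^2\,\mathrm{Var}_t\,\ell(f).\tag{1}$$
An observation at $x$ in round $t$ changes variances according to
$$\mathrm{Var}_{t-1}\ell(f)-\mathrm{Var}_t\,\ell(f)=\frac{\mathrm{Cov}_{t-1}(\ell(f),f(x))^2}{\sigma^2+\mathrm{Var}_{t-1}f(x)}.\tag{2}$$
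By Cauchy–Schwarz, this implies $\mathrm{Var}_t\,\ell(f)\ge c\,\mathrm{Var}_{t-1}\ell(f)$.

For a Borel set $E$ and $q\in H$, the Gaussian shift inequality (Kuelbs & Li, 1998) gives
$$\mathbb P_t(f\in E+q)\ge\Psi\big(\Psi^{-1}(\mathbb P_t(f\in E))-\|q\|_t\big).\tag{3}$$
Anderson's inequality, positivity of centered Gaussian balls, and Fernique's theorem (Bogachev, 1998) give, for every $\lambda>0$,
$$\mathbb P_t(\|f-\mu_t\|_{C^2}\le\lambda)\ge\mathbb P(\|f\|_{C^2}\le\lambda)>0,\qquad \mathbb E_t\exp\big(c\|f-\mu_t\|_{C^2}^2\big)\le2.\tag{4}$$

Finally, let $\xi_t\in[0,b]$ be adapted. Given $\mathcal F_0$, with probability at least $1-2e^{-\lambda}$, simultaneously for all $t$,
$$\sum_{i=1}^t\xi_i\le2\sum_{i=1}^t\mathbb E_{i-1}\xi_i+2b\lambda,\qquad \sum_{i=1}^t\mathbb E_{i-1}\xi_i\le2\sum_{i=1}^t\xi_i+2b\lambda.\tag{5}$$
This is Ville's inequality for the supermartingales $\exp\big(b^{-1}\sum_i[\pm\xi_i-(e^{\pm1}-1)\mathbb E_{i-1}\xi_i]\big)$.

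### 2.3 Add-MES

When the round $t$ and the group $m$ are fixed, we abbreviate $\mu=\mu^{(m)}_{t-1}$ and $s=\sigma^{(m)}_{t-1}$. Add-MES draws independent samples $Y_1,\dots,Y_K$ and selects
$$x_t^{(m)}\in\arg\max_{u\in\mathfrak X_m}\sum_{i=1}^K g\Big(\frac{Y_i-\mu(u)}{s(u)}\Big),\qquad g(\gamma)=\frac{\gamma\psi(\gamma)}{2\Psi(\gamma)}-\log\Psi(\gamma).$$
The only property of $g$ we need is that it is strictly decreasing. Groups are sampled independently. Ties are broken by any measurable rule that depends on the history and the group's own samples.

We consider two samplers.

- **Posterior sampling.** Each $Y_i$ is the maximum of an exact posterior draw of $f^{(m)}$. Wang and Jegelka approximate this sampler with random features.
- **Gumbel sampling.** Each $Y_i$ has the Gumbel law whose lower and upper quartiles match those of $\hat F(y)=\prod_{u\in\hat{\mathfrak X}_m}\Psi((y-\mu(u))/s(u))$. The grid $\hat{\mathfrak X}_m$ may depend on the history. We assume that its size is bounded by a constant and that it contains the vertices of $\mathfrak X_m$.

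For $K=1$, put $\beta=\min_u (Y-\mu(u))/s(u)$, which may be negative. As in Lemma 3.1 of Wang & Jegelka (2017),
$$x_t^{(m)}\in\arg\max_u\{\mu(u)+\beta s(u)\},\qquad Y=U(\beta):=\max_u\{\mu(u)+\beta s(u)\}.\tag{6}$$
The function $U$ is convex, strictly increasing and $C$-Lipschitz.

### 2.4 Evaluation Criteria

Let $f_*=\max f$. The *simple regret* is $r_T=f_*-\max_{t\le T}f(x_t)$. The *inference regret* is $R_T=f_*-f(\tilde x_T)$, where $\tilde x_T$ maximizes $\mu_T$. Expectations are over the prior, the initial design, the noise and the algorithm.

No other recommendation has smaller expected regret than $\tilde x_T$. Also, $\mathbb ER_T$ is nonincreasing in $T$, because $\max\mu_t$ is a submartingale. Hence
$$\mathbb E\sum_{t=1}^T\big(f_*-f(x_t)\big)\ge T\,\mathbb ER_T.\tag{7}$$

## 3 Exploration in Add-MES

### 3.1 Component Variances Stay Large

Nonzero constants do not belong to the Hilbert space of an SE kernel (Steinwart et al., 2006). They can, however, be approximated cheaply enough for our purpose.

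**Lemma 3.1.** *For large $T$ there is $L\le(\log T)^C$ with the following property. For every $m$, some $e\in H$ satisfies $e^{(m)}\ge1$ and $\|e\|_t\le L$ for all $t\le T$, whatever the queries. In particular, $\sigma_t^{(m)}\ge1/L$ everywhere. If all kernels are Matérn, a constant $L$ works for all $t$.*

*Proof.* We first find $p^{(m)}\in H_m$ with $1-d/T\le p^{(m)}\le1$. For a Matérn kernel take $p^{(m)}=1$.

For a one-dimensional SE kernel with unit parameters, the function $e^{-u^2/2}\sum_j a_ju^j$ has squared norm at most $\sum_j j!\,a_j^2$. Thus
$$p_n(u)=e^{-u^2/2}\sum_{j=0}^n\frac{(u^2/2)^j}{j!}$$
has squared norm at most $\sum_{j\le n}\binom{2j}{j}4^{-j}\le n+1$. Moreover,
$$0\le1-p_n(u)\le\frac{(u^2/2)^{n+1}}{(n+1)!}.$$
On a fixed bounded interval this is at most $1/T$ when $n=\lceil\log T\rceil$ and $T$ is large. Let $p^{(m)}$ be the product of these functions over the rescaled coordinates.

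Pick $m'\ne m$. Set $e^{(m)}=2p^{(m)}$, $e^{(m')}=-2p^{(m')}$, and all other components to zero. Then $|e(x)|\le2d/T$, so $\|e\|_t^2\le\|e\|_H^2+C$. In the Matérn case $e(x)=0$. The bound on $\sigma_t^{(m)}$ follows from (1). ∎

### 3.2 A Finite Budget for Exploration

Add-MES gives up posterior mean only in exchange for a different standard deviation. We now show that the differences available to it are square summable.

Given $\mathcal F_{t-1}$, let $X_m$ and $X_m'$ be independent draws from the law of $x_t^{(m)}$. Define
$$V_t=\sum_{m=1}^M\mathbb E_{t-1}\Big[\big(\sigma^{(m)}_{t-1}(X_m)^2-\sigma^{(m)}_{t-1}(X'_m)^2\big)^2\Big].$$

**Lemma 3.2.** *For any $K$, either sampler, and every $\lambda>0$,*
$$\mathbb P_0\Big(\sum_{t=1}^\infty V_t>C(1+\lambda)\Big)\le2e^{-\lambda}.$$

*Proof.* Let
$$\omega_t(x)=\max_m\sup_{u\in\mathfrak X_m}\big|\mathrm{Cov}_{t-1}(f(x),f^{(m)}(u))\big|.$$
Apply (2) to each coefficient of $f^{(m)}$ in an orthonormal basis of $W^{\alpha,2}(\mathfrak X_m)$. Sum over the basis and over $t$. The sum over $t$ telescopes, so Sobolev embedding gives, for every sequence of queries,
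$$\sum_{t=1}^\infty\omega_t(x_t)^2\le C\sum_m\mathbb E\|f^{(m)}\|^2_{W^{\alpha,2}}\le C.$$

Let $x=(X_1,\dots,X_M)$, and obtain $x'$ by replacing $X_m$ with $X'_m$. Since the groups are sampled independently, both $x$ and $x'$ have the conditional law of $x_t$. Holding these points fixed in the covariance, we have
$$s(X_m)^2-s(X_m')^2=\mathrm{Cov}_{t-1}\big(f(x)-f(x'),\ f^{(m)}(X_m)+f^{(m)}(X_m')\big).$$
The right side is at most $2\omega_t(x)+2\omega_t(x')$ in absolute value. Therefore $V_t\le16M\,\mathbb E_{t-1}\omega_t(x_t)^2$, and (5) completes the proof. ∎

### 3.3 Regret Lower Bounds

The first theorem concerns one sample per group. It is proved in Appendices B and C.

**Theorem 3.3 (Inference and cumulative regret).** *In the model of Section 2.1, run add-MES with $K=1$ and either sampler of Section 2.3. There are constants $C$ and $T_0$ such that, for all $T\ge T_0$,*
$$\mathbb ER_T\ge\frac1{(\log T)^C},\qquad \mathbb E\sum_{t=1}^T\big(f_*-f(x_t)\big)\ge\frac T{(\log T)^C}.$$

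The proof considers objectives for which two vertices are almost tied for the maximum. If the less visited vertex has $n$ observations, the uncertainty about their difference is of order $n^{-1/2}$. We show that the difference between their exploration bonuses is at most $n^{-2/3}$, up to logarithms of $T$. The algorithm can therefore abandon one vertex after polylogarithmically many visits.

The main difficulty comes from queries very close to a vertex, which could keep the bonus difference large. We bound their number using the randomness of the sampled maximum.

The second theorem covers simple regret and any fixed number of samples. It is proved in Appendix D.

**Theorem 3.4 (Simple regret).** *In the model of Section 2.1, suppose all kernels are Matérn. Run add-MES with posterior sampling and any fixed $K\ge1$. For every $\varepsilon>0$:*

1. *Almost surely, $\#\{t\le T:\ \mu_{t-1}(x_t)\le\max\mu_{t-1}-\varepsilon\}=o(\log T)$.*
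2. *Both $T^\varepsilon\,\mathbb Er_T$ and $T^\varepsilon\,\mathbb ER_T$ tend to infinity.*

In their respective settings, the theorems also exclude polynomial high-probability bounds. Suppose that for some $a,b>0$ and all $p$ and $T$, the regret were at most $Cp^{-a}T^{-b}$ with probability $1-p$. Its second moment is bounded, so its mean would be at most $Cp^{-a}T^{-b}+C\sqrt p$. Taking $p$ to be a small negative power of $T$ gives a contradiction.

### 3.4 Relation to MES without Decomposition

Takeno et al. (2024) analyze MES with one posterior sample, for stationary priors on compact convex sets whose path derivatives have suprema with Gaussian tails. They show that the expected simple and inference regrets are $O(\sqrt{\rho_T\log T/T})$.

Our additive priors satisfy these conditions. Their information gain is at most the sum of the components' gains. Each of those is polylogarithmic for SE kernels, and $O(T^b)$ with $b<1$ for Matérn kernels (Srinivas et al., 2010). With SE components, for example, MES applied to the sum has expected inference regret $\tilde O(T^{-1/2})$. The slow convergence in Theorem 3.3 is therefore caused by decomposing the acquisition function.

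## 4 Conclusion

One-sample add-MES has nearly linear Bayesian cumulative regret for every SE or smooth Matérn model of Section 2.1, with either sampler of Section 2.3. For Matérn models with posterior sampling, no fixed number of samples gives a polynomial rate for simple regret. In these settings, the question left by Wang and Jegelka has a negative answer.

The bounds are asymptotic, and they do not contradict good performance at moderate budgets. We have not proved matching upper bounds. We also leave open simple regret and $K>1$, both for SE kernels and for Gumbel sampling, as well as the effect of finitely many random features.

## A Related work

Takeno et al. (2022) pointed out problems in the original regret proof for MES, and Takeno et al. (2024) proved the bound used in Section 3.4. Nguyen et al. (2022) observed that ignoring the noise can make MES over-exploit. Takeno (2026) reports that MES often stalls at local optima. These works concern MES without decomposition.

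Kandasamy et al. (2015) introduced Add-GP-UCB, and later noted an error in its analysis. Rolland et al. (2018) discuss a sufficient condition for sublinear regret: the uncertainty of a component should be within a constant factor of what direct observation of that component would leave. Lemma 3.1 shows that this condition fails in our setting, since $T$ direct observations at one point leave a standard deviation of at most $\sigma/\sqrt T$.

Bardou et al. (2023) view inflated component variances as a source of over-exploration. For add-MES we find the opposite long-run effect. Additive Thompson sampling is studied by Mutný & Krause (2018), and Wycoff (2025) examines the effect of dropping its cross-covariances.

That additive components are identified only up to constants is well known (Durrande et al., 2012; Lu et al., 2022). Abandoning a good action through nearly greedy play is the classical phenomenon of incomplete learning (Rothschild, 1974). The step from $o(\log T)$ exploration to large regret in Appendix D follows the change-of-measure idea of Lai & Robbins (1985). Yarotsky (2013) constructs objectives on which expected improvement fails, whereas our objectives are drawn from the algorithm's own prior.

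## B The distribution of the sampled maximum

In Appendices B and C we take $K=1$ and $T$ large. We write $a\lesssim b$ for $a\le(\log T)^Cb$, uniformly in $t\le T$.

Fix a round and a group, and let $F$ be the conditional distribution function of $Y$. Put $F_\wedge=\min\{F,1-F\}$. Call $y$ *central* if $F_\wedge(y)\ge T^{-2}$.

**Lemma B.1.** *For either sampler, $F$ is continuous, and there is $\Lambda_0\lesssim1$ with two properties. Every central $y$ satisfies $|y|\le\|\mu\|_\infty+\Lambda_0$. For all $y_0$ and $0<\theta\le1/\Lambda_0$,*
$$\mathbb P_{t-1}(|Y-y_0|\le\theta)\le6\Lambda_0\theta F_\wedge(y_0)+8T^{-2}.$$

*Proof.* For the second property it suffices to show that $F$ is Lipschitz and that $F'\le\Lambda_0F_\wedge$ at almost every central point. Indeed, $\log\max\{F_\wedge,T^{-2}\}$ is then $\Lambda_0$-Lipschitz. We integrate $F'$ over the central part of the interval, and add $2T^{-2}$ for the noncentral values.

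*Posterior sampling.* The bound on central values follows from (4). For $h>0$, apply (3) to the set $\{\max f^{(m)}\le y+h\}$ and the shift $-he$, with $e$ from Lemma 3.1. This gives
$$F(y)\ge\Psi\big(\Psi^{-1}(F(y+h))-Lh\big).$$
So $\chi=\Psi^{-1}\circ F$ is finite and $L$-Lipschitz. By the Mills ratio bound,
$$F'\le L\psi(\chi)\le L(1+|\chi|)F_\wedge.$$
At central points, $|\chi|\le2\sqrt{\log T}$.

*Gumbel sampling.* Let $y_{1/4}<y_{1/2}<y_{3/4}$ be the quartiles of $\hat F$. The grid has bounded size, so all three lie within $C$ of the largest value of $\mu$ on the grid. For the same reason $\hat F'\le CL$, so consecutive quartiles are at least $c/L$ apart. The fitted Gumbel scale $b$ therefore lies in $[c/L,C]$.

Central values lie within $Cb\log T$ of $y_{1/4}$. At these values,
$$F'=b^{-1}F\log(1/F)\le b^{-1}\min\{1-F,\ 2F\log T\}.\qquad∎$$

## C Proof of Theorem 3.3

We use an amplitude $A$ between a large constant and $\log T$. All constants below, including those hidden in $\lesssim$, are independent of $A$. We choose $A$ at the end.

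### C.1 Steep posterior means

Let $o\in\mathfrak X$ have first coordinate $1/2$ and all other coordinates $3/4$. Put
$$h^{(m)}=-k^{(m)}(\cdot,o^{(m)}),\qquad z_0=(0,\dots,0),\qquad z_1=(1,0,\dots,0).$$
The set of maximizers of $h^{(m)}$ is $Z_m=\{z_0^{(m)},z_1^{(m)}\}$. It is a single point unless $m=1$.

For $u\in\mathfrak X_m$, let $\pi(u)$ be a nearest point of $Z_m$, and let $\delta_m(u)=|u-\pi(u)|$. Let $\delta(x)$ be the distance from $x$ to $\{z_0,z_1\}$. Then $\delta(x)^2=\sum_m\delta_m(x^{(m)})^2$.

At each point of $Z_m$, every partial derivative of $h^{(m)}$ is nonzero and points out of the cube. Together with compactness, this gives $h^{(m)}(\pi(u))-h^{(m)}(u)\ge c\,\delta_m(u)$ for all $u$.

Call $\mu_t$ *steep* if $\|\mu_t-Ah\|_{C^2}\le aA$. We choose the constant $a>0$ so small that each component $\mu$ of a steep mean satisfies
$$\mu(\pi(u))-\mu(u)\ge aA\,\delta_m(u),\qquad |\partial_i\mu|\ge aA\ \text{ on }Z_m\text{ for all }i,\qquad\|\mu\|_{C^2}\le CA.\tag{8}$$

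**Lemma C.1.** *There is an event $I\in\mathcal F_0$ with $\mathbb P(I)\ge e^{-CA^2}$ on which $\|\mu_0-Ah\|_{C^2}\le C$ and*
$$\mathbb P_0(\text{some }\mu_t\text{ is not steep})\le2e^{-cA^2}.$$

*Proof.* Let $\kappa$ be the prior variance of $f(o)$. If every initial point were $o$ and every initial observation were $-A(\kappa+\sigma^2/n_{\rm init})$, the posterior mean would be exactly $Ah$.

Let $I$ be the event that the initial points are within $1/A$ of $o$ and the observations are within $1$ of that value. The covariance matrix of the observations has eigenvalues in $[\sigma^2,C]$. Hence $\mathbb P(I)\ge cA^{-dn_{\rm init}}e^{-CA^2}$. Since the kernels are $C^3$, the formula for the posterior mean gives $\|\mu_0-Ah\|_{C^2}\le C$ on $I$.

By Jensen's inequality and (4), $\exp(c\|\mu_t-\mu_0\|_{C^2}^2)$ is a submartingale whose mean given $\mathcal F_0$ is at most $2$. Doob's inequality gives the last claim. ∎

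### C.2 Queries away from the two vertices

**Lemma C.2.** *Suppose $t\le T$ and $\mu_{t-1}$ is steep. Then, for $j\in\{0,1\}$ and $\theta\in(0,1]$,*
$$\mathbb E_{t-1}\delta(x_t)^2\lesssim V_t+T^{-2},\tag{9}$$
$$\mathbb P_{t-1}(0<\delta(x_t)\le\theta)\lesssim\theta\,\mathbb P_{t-1}(x_t\ne z_j)+T^{-2}.\tag{10}$$

*Proof.* Fix a group $m$. The function $s$ is $C$-Lipschitz, because $|s(u)-s(u')|$ is at most the posterior standard deviation of $f^{(m)}(u)-f^{(m)}(u')$. The derivatives of $s^2$ up to order two are sums of posterior covariances of derivatives of $f^{(m)}$, so they are bounded by $C$. Lemma 3.1 then gives $\|s\|_{C^2}\lesssim1$. By Lemma B.1, $|\beta|\lesssim1$ whenever $Y$ is central.

*Step 1: moderate thresholds are not rare.* We show that $\mathbb P_{t-1}(0\le\beta\le C_0)\gtrsim1$ for a constant $C_0$.

For posterior sampling, let $\tilde f$ be the sampled component. Consider three events.

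- With probability at least $0.9$, the function $\tilde f-\mu$ is $C$-Lipschitz, by (4). Then (8) shows that $\tilde f$ is maximized on $Z_m$.
- With probability at least $0.95$, we have $\tilde f\le\mu+2s$ on $Z_m$.
- With probability $1/2$, we have $\tilde f\ge\mu$ at a given maximizer of $\mu$.

All three hold with probability at least $1/3$, and together they imply $0\le\beta\le2$.

For Gumbel sampling, suppose $Y\in[y_{1/2},y_{3/4}]$. The grid contains a maximizer of $\mu$, so $\hat F(Y)\ge1/2$ forces $\beta\ge0$. The grid has bounded size, so $\hat F(Y)\le3/4$ forces $\beta\le C_0$. This interval has length at least $c/L$, and the Gumbel density on it is at least $c$.

*Step 2: proof of (9).* Let $(X,\beta)$ and $(X',\beta')$ be independent draws of the selected point and its threshold. Suppose $0\le\beta'\le C_0$. By (6) and (8), and because $A$ is large,
$$\mu(X')+\beta's(X')\ge\mu(\pi(X))+\beta's(\pi(X))\ge\mu(X)+\beta's(X)+\delta_m(X).$$
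Also $\mu(X)+\beta s(X)\ge\mu(X')+\beta s(X')$. Adding the two inequalities gives
$$\delta_m(X)\le(\beta-\beta')\big(s(X)-s(X')\big).$$
If the sample that produced $X$ is central, Lemma 3.1 now yields $\delta_m(X)\lesssim|s(X)^2-s(X')^2|$. Square this, take expectations, and use independence and Step 1. Noncentral samples contribute at most $CT^{-2}$. Summing over $m$ proves (9).

*Step 3: proof of (10).* The event in (10) implies $x_t\ne z_j$. We may therefore assume that $\theta$ is smaller than any given fixed power of $1/\log T$.

On that event there are a group $m$, a point $z\in Z_m$ and a coordinate $i$ with the following property: the selected point of group $m$ is within $\theta$ of $z$, and its $i$th coordinate lies in $(0,1)$. Fix such a triple. Let $S$ be the set of central values of $Y$ for which the property holds, and suppose that $S$ is nonempty.

For each value in $S$, the derivative $\partial_i(\mu+\beta s)$ vanishes at the selected point. Hence
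$$|\partial_i\mu(z)+\beta\,\partial_is(z)|\lesssim\theta.$$
Since $|\partial_i\mu(z)|\ge aA$ and $|\beta|\lesssim1$, we get $|\partial_is(z)|\gtrsim1$. The corresponding thresholds thus lie in an interval of length $\lesssim\theta$. As $U$ is Lipschitz, $\operatorname{diam}S\lesssim\theta$.

Take $y_0\in S$, with threshold $\beta_0$ and selected point $X_0$. By convexity of $U$, the thresholds for which $z_j^{(m)}$ maximizes $\mu+\beta s$ form an interval, possibly empty. We claim that $\beta_0$ is not in its interior.

Suppose it were. The function $U$ is affine on that interval, and its affine minorant $\beta\mapsto\mu(X_0)+\beta s(X_0)$ touches it at an interior point. The two therefore agree, so $X_0$ is a maximizer throughout the interval. Then $\partial_i\mu(X_0)+\beta\,\partial_is(X_0)=0$ on an interval of $\beta$, which gives $\partial_i\mu(X_0)=0$. For small $\theta$ this contradicts (8).

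It follows that $z_j^{(m)}$ is never selected when $Y$ lies strictly on one particular side of $y_0$. Hence $F_\wedge(y_0)\le\mathbb P_{t-1}(x_t\ne z_j)$. Lemma B.1 gives
$$\mathbb P_{t-1}(Y\in S)\lesssim\theta\,\mathbb P_{t-1}(x_t\ne z_j)+T^{-2}.$$
Sum over the triples and add the probability of a noncentral sample. ∎

### C.3 The bonus is smaller than the uncertainty

Define
$$\Delta=f(z_0)-f(z_1),\qquad\bar\Delta_t=\mathbb E_t\Delta,\qquad v_t=\mathrm{Var}_t\Delta.$$
Assign each observation in $D_t$ to the nearer of $z_0$ and $z_1$, with ties going to $z_0$. Let $n_{t,0}$ and $n_{t,1}$ be the resulting counts, and put
$$n_t=\min_jn_{t,j},\qquad w_t=\sigma^2\Big(\frac1{n_{t,0}}+\frac1{n_{t,1}}\Big).$$
Let $O_t$ be the number of observations in $D_t$ with $\delta(x_i)>0$.

**Lemma C.3.** *There are $\Lambda=(\log T)^C$, independent of $A$, and an event $G$ with the following properties. On $I$,*
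$$\mathbb P_0(G^c)\le2e^{-cA^2}+C(\log T)/T.$$
*On $G$, for every $t\le T$, the mean $\mu_t$ is steep and:*

1. *$O_t\le\Lambda(1+n_t)^{2/3}$.*
2. *If $v_t\le1/\Lambda$, then $n_t\ge1$ and $0.99\,w_t\le v_t\le1.01\,w_t$.*
3. *If $t<T$, $v_t\le1/\Lambda$ and $(-1)^j\bar\Delta_t>\Lambda v_t^{2/3}$, then $x_{t+1}\ne z_{1-j}$.*

*Proof.* Let $G$ be the event that all of the following hold up to round $T$:

- Every mean is steep and every sample is central.
- $\sum_tV_t\le C\log T$.
- Both inequalities in (5) hold, with $\lambda=\log T$, for the sequences $\delta(x_t)^2$, $\mathbf 1\{x_t\ne z_j\}$ and $\mathbf 1\{0<\delta(x_t)\le\theta\}$. Here $j\in\{0,1\}$, and $\theta$ ranges over the powers of two in $[1/T,1]$.

The probability bound follows from Lemmas 3.2 and C.1 and a union bound. From now on we work on $G$.

*Claim 1.* Summing (9) gives
$$\sum_{x_i\in D_T}\delta(x_i)^2\lesssim1.\tag{11}$$
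At most $n_{t,1-j}+O_t$ observations differ from $z_j$. Count the distances in $(0,\theta]$ using (10) and (5), and the larger distances using (11). For some $\Lambda_1\lesssim1$, this gives
$$O_t\le\Lambda_1\big(\theta(n_t+O_t)+\theta^{-2}\big).$$
Let $\theta$ be the largest power of two below $(1+n_t)^{-1/3}/(2\Lambda_1)$. The term containing $O_t$ on the right can then be absorbed, which proves the claim.

By Cauchy–Schwarz and (11), we also obtain
$$\sum_{x_i\in D_t}\delta(x_i)\lesssim(1+n_t)^{1/3}.\tag{12}$$

*Claim 2.* Fix $q_0,q_1\in H$ with $q_j(z_j)=1$ and $q_j(z_{1-j})=0$. At points assigned to $z_{1-j}$ we have $|q_j|\le C\delta$. So (11) gives $\|q_j\|_t^2\lesssim1+n_{t,j}$, and (1) gives $1/v_t\lesssim1+n_t$. By increasing the exponent of $\Lambda$, we can therefore make $v_t\le1/\Lambda$ force $n_t$ above any given fixed power of $\log T$.

Apply the first identity of (1) with $q=q_j$. The function $x\mapsto\varphi(x)q_j(x)$ is $C\|\varphi\|_H$-Lipschitz, and $\|\varphi\|_H^2\le\mathrm{Var}_t\,\ell(f)$. Replace each observed point by its assigned vertex and use (12). The result is
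$$\Big|\frac{n_{t,j}}{\sigma^2}\,\mathrm{Cov}_t\big(\ell(f),f(z_j)\big)-\ell(q_j)\Big|\lesssim n_t^{1/3}\sqrt{\mathrm{Var}_t\,\ell(f)}.\tag{13}$$

Take $\ell(f)=\Delta$, so that $\ell(q_j)=(-1)^j$. Solving (13) for the two covariances and subtracting gives $|v_t-w_t|\lesssim w_tn_t^{1/3}\sqrt{v_t}$. Since $w_t\le2\sigma^2/n_t$,
$$|v_t/w_t-1|\lesssim n_t^{-1/6}\sqrt{v_t/w_t}.$$
The claim follows once $n_t$ exceeds a sufficiently large power of $\log T$.

*Claim 3.* Write $s=\sigma_t^{(1)}$ and take $\ell(f)=f^{(1)}(z_0^{(1)})+f^{(1)}(z_1^{(1)})$. The two vertices differ only in group 1. So (13) and Claim 2 give
$$\big|s(z_0^{(1)})^2-s(z_1^{(1)})^2\big|=|\mathrm{Cov}_t(\ell(f),\Delta)|\lesssim n_t^{-2/3}\lesssim v_t^{2/3}.$$
If $x_{t+1}=z_{1-j}$, then (6), centrality and Lemma 3.1 imply
$$(-1)^j\bar\Delta_t\le|\beta|\,\big|s(z_0^{(1)})-s(z_1^{(1)})\big|\lesssim v_t^{2/3}.\qquad∎$$

### C.4 An unresolved tie

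*Proof of Theorem 3.3.* Fix $\Lambda$ from Lemma C.3. Set
$$\eta=\Lambda^{-4},\qquad A^2=C_1\log(1/\eta).$$
Choose the constant $C_1$ so large that $\mathbb P_0(G^c)\le\eta^2$ on $I$. Then $A$ is of order $\sqrt{\log\log T}$, which lies in the permitted range.

Condition on initial data in $I$. Since $h(z_0)=h(z_1)$, we have $|\bar\Delta_0|\le C$. By (2), we also have $c\le v_0\le C$.

*Step 1: a Brownian representation.* Given $\mathcal F_{t-1}$ and $x_t$, the increment $\bar\Delta_t-\bar\Delta_{t-1}$ is $\mathcal N(0,v_{t-1}-v_t)$. Represent the standardized innovation of observation $t$ as a Brownian increment on $[t-1,t]$, with $x_t$ revealed at the start of that interval. This extends $\bar\Delta_t$ to a continuous martingale.

By the Dambis–Dubins–Schwarz theorem, on an enlarged probability space,
$$\bar\Delta_t=B(v_t),\qquad B(v)=\bar\Delta_0+W(v_0-v),$$
where $W$ is a Brownian motion in the time-changed filtration.

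Let $\tau$ be the first $t\le T$ with $v_t<\eta^2$, if there is one. Let $J$ be an index that maximizes $n_{\tau,j}$, with $J=0$ in case of a tie or if $\tau$ does not exist. Both $v_\tau$ and the counts $n_{\tau,j}$ are known before observation $\tau$ is made. Hence $J$ is known by time $v_0-\eta^2$ in the filtration of $W$.

Define two events:
$$E_1=\big\{|B(\eta^2)|\le\eta,\quad |B(v)|\le A\sqrt v\ \text{ for all }v\in[\eta^2,v_0]\big\},$$
$$E_2=\big\{|B(v)|\le3\eta\ \text{ for all }v\le\eta^2,\quad(-1)^JB(v)\ge\eta\ \text{ for all }v\le0.8\eta^2\big\}.$$

The first condition of $E_1$ has probability at least $c\eta$. Given such a value of $B(\eta^2)$, the path on $[\eta^2,v_0]$ is a Brownian bridge whose mean is bounded by $C\sqrt v$ in absolute value. On each of the $O(\log(1/\eta))$ dyadic ranges of $v$, it violates the second condition with probability at most $Ce^{-cA^2}$. Therefore $\mathbb P_0(E_1)\ge c\eta$.

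By Brownian scaling and independence of future increments, $E_2$ has conditional probability at least $c$ given $E_1$. It follows that
$$\mathbb P_0(G\cap E_1\cap E_2)\ge c\eta-\eta^2\ge c\eta/2.\tag{14}$$

*Step 2: learning stops.* We claim that on $G\cap E_1\cap E_2$,
$$v_T\ge c\eta^2,\qquad|\bar\Delta_T|\le CA\sqrt{v_T}.\tag{15}$$
If $\tau$ does not exist, this is immediate from $E_1$.

Otherwise, suppose $J=0$; the other case is symmetric. Put $n=n_{\tau,1}\le n_{\tau,0}$. Claim 2 of Lemma C.3 gives $n\ge c\eta^{-2}=c\Lambda^8$.

At any time $t\le T$ with $n_{t,1}\ge2n$, we have $w_t\le\frac34w_\tau$. Claim 2 then gives $v_t\le0.8\eta^2$. By $E_2$,
$$\bar\Delta_t\ge\eta>\Lambda\eta^{4/3}\ge\Lambda v_t^{2/3}.$$
By Claim 3, the next query is not $z_1$. Once $n_{t,1}$ reaches $2n$, it can therefore grow only through queries with $\delta(x_t)>0$. Claim 1 gives
$$n_{T,1}\le2n+\Lambda(1+n_{T,1})^{2/3}.$$
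Since $n_{T,1}\ge n\ge c\Lambda^8$, this implies $n_{T,1}\le3n$.

Claim 2 now gives $v_T\ge v_\tau/7$. By (2), $v_\tau\ge cv_{\tau-1}\ge c\eta^2$. Finally, $E_2$ gives $|\bar\Delta_T|\le3\eta$. This proves (15).

*Step 3: the regret.* On $G$ the mean $\mu_T$ is steep, so it is maximized at $z_0$ or $z_1$. Let $Z$ be standard normal. On $G\cap E_1\cap E_2$, (15) gives
$$\begin{aligned}\mathbb E_TR_T&\ge\mathbb E_T\max_jf(z_j)-\max_j\mu_T(z_j)\\&=\mathbb E_Z\big(\sqrt{v_T}\,Z-|\bar\Delta_T|\big)_+\\&\ge\sqrt{v_T}\,\Psi(-CA-1)\ \ge\ c\eta e^{-CA^2}.\end{aligned}$$
Regret is nonnegative on every outcome. Combining this bound with (14) and Lemma C.1, we obtain
$$\mathbb ER_T\ge c\eta^2e^{-CA^2}\ge(\log T)^{-C}.$$
The bound on cumulative regret follows from (7). ∎

## D Proof of Theorem 3.4

All kernels are now Matérn. By Lemma 3.1, $c\le\sigma_t^{(m)}\le C$ at all times. By martingale convergence, almost surely each $\mu_t^{(m)}$ converges uniformly to a limit $\mu^{(m)}_\infty$, and $\sup_t\mathbb E_t\|f\|_{C^2}<\infty$.

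*Step 1: the number of exploratory queries.* Fix a round and a group. Let $X$ be the selected point, and write $\gamma_i(u)=(Y_i-\mu(u))/s(u)$. Since $g$ is strictly decreasing, for every $u$ there is an $i$ with $\gamma_i(X)\le\gamma_i(u)$. For this $i$,
$$\mu(u)-\mu(X)=\gamma_i(X)s(X)-\gamma_i(u)s(u)\le\gamma_i(u)\big(s(X)-s(u)\big).$$
Consequently,
$$\mu(u)-\mu(X)\le C\max_i|Y_i-\mu(u)|\cdot\big|s(X)^2-s(u)^2\big|.\tag{16}$$

Let $X'$ be an independent copy of $X$. Suppose all $K$ posterior draws used for $X'$ are uniformly within $c\varepsilon$ of $\mu$. Then (16), with $u$ a maximizer of $\mu$, gives $\mu(X')\ge\max\mu-\varepsilon/2$. By (4), this happens with probability at least some $c_\varepsilon>0$, whatever the history.

Also by (4), all draws used for $X$ are within $C\sqrt{\log(t+2)}$ of $\mu$, except with probability $Ct^{-2}$.

Let $Q_t$ be the event $\mu(X)\le\max\mu-\varepsilon$. When $Q_t$ and both events above occur, (16) with $u=X'$ gives
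$$\varepsilon/2\le C\big(\|\mu\|_\infty+\sqrt{\log(t+2)}\big)\,\big|s(X)^2-s(X')^2\big|.$$
Square this and use independence to get
$$\mathbb P_{t-1}(Q_t)\le C_\varepsilon\big(\|\mu\|_\infty^2+\log(t+2)\big)V_t+Ct^{-2}.$$

By Lemma 3.2, $\sum_t\mathbb P_{t-1}(Q_t)/\log(t+2)$ is almost surely finite. Letting $\lambda\to\infty$ in (5) shows the same for $\sum_t\mathbf 1_{Q_t}/\log(t+2)$. Kronecker's lemma now gives $\sum_{t\le T}\mathbf 1_{Q_t}=o(\log T)$. Applying this to every group, with $\varepsilon/M$ in place of $\varepsilon$, proves the first assertion. By taking rational $\varepsilon$, we may assume that the bound holds for all groups and all $\varepsilon>0$ at once.

*Step 2: a neglected ball.* The conditional expectation of $\mu_\infty^{(1)}$ given the first initial observation is almost surely a nonzero multiple of a function $k^{(1)}(\cdot,u)$. Hence $\mu_\infty^{(1)}$ is nonconstant with positive probability.

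Fix such an outcome on which all the almost sure statements above hold. There are $\varepsilon_0>0$ and a ball $\mathcal B$ in the interior of $\mathfrak X_1$ such that, for all large $t$,
$$\mu_t^{(1)}\le\max\mu_t^{(1)}-\varepsilon_0\quad\text{on }\mathcal B.$$
Let $N$ be one plus the number of observations in $D_T$ whose first component lies in $\mathcal B$. By Step 1, $N=o(\log T)$.

The remaining estimates concern the Gaussian posterior determined by this outcome. Their constants may depend on the outcome, but not on $T$.

*Step 3: inference regret.* Let $\mathcal B'$ be the concentric ball of half the radius. Let $q\in H$ have only a first component, which is smooth, supported in $\mathcal B'$, and has range $[0,1]$. Then $\|q\|_T^2\le CN$.

Choose $b\ge1$, independent of $T$, with $\mathbb P_T(\|f^{(1)}\|_\infty\le b)\ge1/2$. Adding $4bq$ to any function in this set produces a function in
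$$E=\Big\{\max f^{(1)}\ge1+\sup_{\mathfrak X_1\setminus\mathcal B'}f^{(1)}\Big\}.$$
So (3) gives $\mathbb P_T(E)\ge e^{-CN}$. For large $T$, the recommendation $\tilde x_T^{(1)}$ lies outside $\mathcal B$. Therefore $\mathbb E_TR_T\ge e^{-CN}$.

*Step 4: simple regret.* It remains to exclude the possibility that a queried point in $\mathcal B'$ is almost optimal. Let $q'\in H$ have only a first component, which is smooth, supported in $\mathcal B$, and equal to the first coordinate function on $\mathcal B'$. Then $\|q'\|_T^2\le CN$, so (1) gives
$$\mathrm{Var}_T\,\partial_1f^{(1)}(u)\ge c/N\qquad\text{for }u\in\mathcal B'.$$

Let $\zeta>0$ be small. Suppose that $\|f\|_{C^2}\le\zeta^{-1/4}$, and that $u\in\mathcal B'$ satisfies $f^{(1)}(u)\ge\max f^{(1)}-\zeta$. Taylor's formula, with steps $\pm\sqrt\zeta$ in the first coordinate, gives $|\partial_1f^{(1)}(u)|\le2\zeta^{1/4}$. For each queried $u\in\mathcal B'$, this has posterior probability at most $C\sqrt N\zeta^{1/4}$. By Markov's inequality, the bound on $\|f\|_{C^2}$ fails with posterior probability at most $C\zeta^{1/4}$.

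Additivity gives $r_T\ge\max f^{(1)}-\max_{t\le T}f^{(1)}(x_t^{(1)})$. A union bound over the queries in $\mathcal B'$ therefore yields
$$\mathbb P_T(r_T\ge\zeta)\ge e^{-CN}-CN^{3/2}\zeta^{1/4}.$$
Take $\zeta=e^{-C_2N}$ with $C_2$ large. Then $\mathbb E_Tr_T\ge e^{-C_3N}$ for some $C_3$.

*Step 5: expectations.* Recall that $N=o(\log T)$. On an event of positive probability, both $T^\varepsilon\mathbb E_TR_T$ and $T^\varepsilon\mathbb E_Tr_T$ therefore tend to infinity, for every $\varepsilon>0$. Fatou's lemma gives the second assertion. ∎
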